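# What must be logged for off-policy slate evaluation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the expected reward of a slate is additive over its $\ell$ slots, each of which holds one of $m$ items. Under well-spread logging, the pseudoinverse (PI) estimator of Swaminathan et al. evaluates any policy to accuracy $\varepsilon$ from $O(\ell m/\varepsilon^2)$ impressions. It uses the pairwise marginals of the logging policy, which a log of propensities does not contain. We show that, in the worst case over large context spaces, propensities cannot replace them. We construct nearly uniform logging policies under which PI keeps its guarantee, yet every estimator that sees only the slot marginals and the conditional probabilities along each displayed slate needs $e^{\Omega(\ell)}$ impressions. This holds for rankings, and for product slates with even $m$, where we also find the exact exponent as $\ell\to\infty$ and $\varepsilon\to0$ subexponentially. A sketch averaging three bits per impression restores polynomial sample complexity. Finally, for policies whose PI variance bound is a large constant times $\ell m$, we show that $\Theta(\ell^2m^2/\varepsilon^2)$ bits about the policy are necessary and sufficient, however many impressions are available. The last lower bound assumes $\ell\ge2$, large even $m$, $\varepsilon\le1/6$ and, for rankings, $m\ge16\ell$.

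## 1 Introduction

A system that supports off-policy evaluation usually records four things per impression: the context, the action, the reward and the probability of the action. That probability, the *propensity*, is all that inverse propensity scoring (IPS) needs. For unstructured rewards and rich contexts, IPS is minimax optimal up to constants even among estimators that know the entire logging policy [2]. The serving model can therefore be retired without making its logs less useful.

When actions are slates, IPS can require $m^{\Omega(\ell)}$ impressions. Swaminathan et al. [1] showed that additive rewards allow an exponential improvement, and their error bound for PI covers arbitrary logging policies. However, the PI weight depends on the probability of every *pair* of items in every *pair* of slots. These probabilities describe what the policy would have done after prefixes that it never displayed.

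In two special cases the dependence is harmless. If slots are filled independently, PI uses only slot propensities [1, Example 4]. If a uniformly random slate is shown with probability $\beta$, the slate propensity lets us reweight the data to uniform logging, which recovers the $\ell m/\beta$ variance of [1, Corollary 1]. We ask whether the general guarantee can also be obtained from propensities, and if not, how much has to be recorded.

Our contributions are as follows.

1. **An exponential lower bound for propensity logs** (Theorem 1). We consider policies whose conditional probabilities are within a factor $1\pm\gamma$ of uniform and under which PI has variance at most $5\ell m/n$. From propensity logs, small constant accuracy requires $e^{\Omega(\gamma^2\ell)}$ impressions in the worst case, once $\gamma^2\ell$ is large. This holds for rankings and for product slates with even $m$, even with noiseless rewards.

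2. **The exact exponent** (Corollary 1). For product slates with even $m$ and fixed $\gamma$, the sample complexity is $(1-\gamma^2)^{-(1+o(1))\ell/2}$ when $\varepsilon\to0$ and $\ln(m/\varepsilon)=o(\ell)$. It is attained by reweighting whole slates to uniform.

3. **The storage complexity** (Proposition 1 and Theorem 2). For full-support policies whose PI variance bound is at most $R$ in every context and for every target, $O(\ell mR/\varepsilon^2)$ stored bits suffice. This is optimal when $C\ell m\le R\le\ell m^2$, $\ell\ge2$, $m$ is even, $\varepsilon\le1/6$ and, for rankings, $m\ge16\ell$.

**Related work.** PI originates in combinatorial bandits [3]. Its refinements by Vlassis et al. [4, 5] assume independent slots. The sequential estimators of [6, 7] use conditional propensities, but also observe a reward for each slot. Xie et al. [8] prove an exponential query bound for computing the exact propensity of an unordered slate, which concerns computation and not sample size. Jajoo [9] and Luo et al. [10] prove exponential sample bounds in partially observed decision processes with a *known* history-dependent logger. In our instances, knowing the logger makes the problem easy. Restricted releases and finite encodings of logs are studied in [11, 12]. We know of no earlier exponential separation between logged propensities and a known policy for slates, and of no earlier storage bound for slates.

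Several of our tools are borrowed. Hiding independent parameters in many contexts is standard [13, 2]. Our first construction is built on Efron's biased coin [14], and the matching upper bound follows the truncation argument of Chatterjee and Diaconis [15]. The sketch is a standard inner-product sketch [16, 17]. The information argument for storage follows work on testing under communication constraints [18, 19].

## 2 Setting and notation

A slate is a sequence $\mathbf s=(s_1,\dots,s_\ell)$ of items from $[m]$. The slate space is either the *product space* $[m]^\ell$ or the space of *rankings*, which have no repeated item. We write $\nu$ for the uniform distribution on it. The vector $\mathbf 1_{\mathbf s}\in\{0,1\}^{\ell m}$ indicates the pairs $(j,s_j)$. A function $f(\mathbf s)=\sum_jf_j(s_j)$ is called *additive*.

An *instance* consists of a distribution $D$ on a finite set of contexts, a logging policy $\mu$, a target policy $\pi$, and reward distributions on $[-1,1]$. The number of contexts is unrestricted. We make the linearity assumption of [1]: the expected reward $V(x,\cdot)$ is additive for each $x$, with arbitrary dependence on $x$. All logging policies have full support. The data are $n$ independent impressions $(x_i,\mathbf s_i,r_i)$ drawn under $\mu$, and the goal is to estimate the expected reward $V(\pi)$ of the target.

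A procedure is *$\varepsilon$-accurate* for a class of logging policies if its error is at most $\varepsilon$ with probability at least $2/3$ on every instance whose logging policy is in the class.

### 2.1 The pseudoinverse estimator

Let $\Gamma_{\mu,x}=\mathbb E_\mu[\mathbf 1_{\mathbf s}\mathbf 1_{\mathbf s}^T\mid x]$ and $\mathbf q_{\pi,x}=\mathbb E_\pi[\mathbf 1_{\mathbf s}\mid x]$. PI averages the terms $r_i\,\mathbf q_{\pi,x_i}^T\Gamma_{\mu,x_i}^\dagger\mathbf 1_{\mathbf s_i}$. Define

$$
\sigma^2=\mathbb E_x\big[\mathbf q_{\pi,x}^T\Gamma_{\mu,x}^\dagger\mathbf q_{\pi,x}\big],\qquad
\bar\rho_{\mu,x}=\max_{\mathbf s}\mathbf 1_{\mathbf s}^T\Gamma_{\mu,x}^\dagger\mathbf 1_{\mathbf s}
=\max_{\mathbf s}\sup_{f}\frac{f(\mathbf s)^2}{\mathbb E_\mu[f^2\mid x]},\tag{1}
$$

where $f$ ranges over nonzero additive functions. We use three facts from [1]:

- PI is unbiased, and its weight has second moment $\sigma^2$.
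- $\sigma^2\le\max_x\bar\rho_{\mu,x}$.
- $\bar\rho_\nu\le\ell m$ in both slate spaces.

### 2.2 Two kinds of logs

The estimator always knows $D$, $\pi$, the class of logging policies and the triples $(x_i,\mathbf s_i,r_i)$. It does not know $\mu$.

A **propensity log** adds, for every impression $i$ and slot $j$, the whole distribution $\mu(\cdot\mid x_i,s_{i1},\dots,s_{i,j-1})$ from which that slot was filled. In particular, it determines the slate propensity.

A **$B$-bit log** instead adds one string of $B$ bits for the entire data set. The string is written by an encoder that knows $\mu$, sees all $n$ triples and shares randomness with the estimator. The encoder does not know $\pi$ or the reward distributions.

## 3 Our results

### 3.1 Propensity logs

The lower bound holds within a class of very well-behaved policies.

**Definition 1.** For $0<\gamma<1$, a policy $\mu$ is *$\gamma$-near-uniform* if the following hold in every context $x$.

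- (a) Every conditional probability $\mu(a\mid x,s_1,\dots,s_{j-1})$ is between $1-\gamma$ and $1+\gamma$ times the corresponding probability under $\nu$.
- (b) Every slot has a uniform marginal.
- (c) $\Gamma_{\mu,x}\succeq\frac15\Gamma_\nu$.

By (b), the estimator knows all slot marginals. By (c) and Eq. (1), $\bar\rho_{\mu,x}\le5\ell m$, so PI is $\varepsilon$-accurate once $n\ge15\ell m/\varepsilon^2$.

Let $n_{\rm prop}(\varepsilon)$ be the least $n$ for which some estimator based on a propensity log is $\varepsilon$-accurate for this class. Put

$$
\kappa=\tfrac12\ln\frac1{1-\gamma^2},\qquad \lambda=\tfrac12\ln\frac{1+\gamma}{1-\gamma}.
$$

**Theorem 1.**

*(i) In the product space with $m$ even, if $4/(\gamma^2\ell)\le\varepsilon\le1/7$, then*
$$n_{\rm prop}(\varepsilon)>\tfrac1{10}\exp\big((1-7\varepsilon)\kappa\ell\big).$$

*(ii) For rankings with any $m\ge\ell$, if $\gamma^2\ell\ge3200$ and $\varepsilon<1/100$, then*
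$$n_{\rm prop}(\varepsilon)>\tfrac1{10}\exp(\gamma^2\ell/800).$$

*(iii) In both spaces, for $0<\varepsilon<1$,*
$$n_{\rm prop}(\varepsilon)\le\Big\lceil\frac{12\ell m}{\varepsilon^2}\exp\Big(\kappa\ell+\lambda\sqrt{2\ell\ln(4\ell m/\varepsilon^2)}\Big)\Big\rceil.$$

*The lower bounds hold even for noiseless rewards and a target that always shows the same slate. The upper bound uses only the slate propensity.*

For example, take the product space with even $m\ge4$, $\gamma=1-1/m$ and $\ell\ge100$. Accuracy $1/14$ then requires more than $(m/2)^{\ell/4}/10$ impressions from a propensity log, while PI needs $O(\ell m)$. The $m^{\Omega(\ell)}$ cost of IPS thus returns although the rewards are exactly additive.

Applying (i) at accuracy $\max\{\varepsilon,4/(\gamma^2\ell)\}$ and comparing with (iii) gives the exponent.

**Corollary 1.** *In the product space with $m$ even, fix $\gamma$ and let $\ell\to\infty$ and $\varepsilon\to0$ with $\ln(m/\varepsilon)=o(\ell)$. Then $\ln n_{\rm prop}(\varepsilon)=(1+o(1))\kappa\ell$.*

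### 3.2 The hard logging policy

Our policy uses later slots to cancel the reward earned in earlier slots. Cancelling at a fixed location would make $\Gamma_{\mu,x}$ ill-conditioned, so the location is chosen at random by the first few slots.

Fix $k\ge4/\gamma^2$ and let $h=\lceil\log_2k\rceil$ and $N=2^h$, so that $h\le k\le N<2k$. The *balancing process* generates a sequence $\mathbf z$ of signs in three parts.

1. There are $h$ fair *clock* bits, which encode a uniform start time $T\in\{1,\dots,N\}$.
2. There are at most $k$ fair *source* bits. Their sum $G$ is the initial *balance*.
3. There are $Z$ *tail* bits, numbered $1,\dots,Z$. Tail bit $t$ is *active* if $t\ge T$ and the current balance is nonzero. An active bit has conditional mean $-\gamma\,\mathrm{sign}(G)$ and is added to the balance. An inactive bit is fair and is not added.

The process *fails* if the final balance is nonzero.

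**Lemma 1.** *The balancing process satisfies $\mathbb E\mathbf z=0$ and $\mathbb E\mathbf z\mathbf z^T\succeq I/5$. It fails with probability at most $2e^{-\kappa(Z-3k)}$.*

Each context disguises the tail bits by its own random signs, and the reward is proportional to plus or minus the sum of the source and tail bits. A propensity log exposes the disguise only on the active bits. Unless the process fails, these bits cancel the source bits exactly. What remains of the reward is symmetric noise, so its overall sign cannot be learned.

### 3.3 Storage

The obstacle in Theorem 1 is the content of a propensity log. A much smaller log can do exponentially better. Let $\mathcal C_R$ be the class of full-support policies with $\bar\rho_{\mu,x}\le R$ for all $x$.

**Proposition 1.** *Let $\mu\in\mathcal C_R$ and let $k\ge1$ be an integer. Without knowing $\pi$, one can record at most $3k$ bits per impression in expectation, so that every target has an unbiased estimator with variance at most $(\sigma^2+4\ell mR/k)/n$.*

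For near-uniform policies, $k=1$ gives an $\varepsilon$-accurate estimator from $75(\ell m)^2/\varepsilon^2$ impressions, at three bits each on average. Taking $k=\ell m$ recovers the $O(\ell m/\varepsilon^2)$ guarantee of PI. Both choices use the same order of total storage. Over $\mathcal C_R$, that order is optimal.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold for $0<\varepsilon\le1/6$.*

*(i) If $n\ge CR/\varepsilon^2$ and $B\ge C\ell mR/\varepsilon^2$, then some procedure based on a $B$-bit log is $\varepsilon$-accurate for $\mathcal C_R$.*

*(ii) Let $\ell\ge2$, let $m$ be even and let $C\ell m\le R\le\ell m^2$. For rankings, assume also that $m\ge16\ell$. If $n\le cR/\varepsilon^2$ or $B\le c\ell mR/\varepsilon^2$, then no such procedure exists.*

In this range, matching the $O(R/\varepsilon^2)$ sample complexity of PI takes $\Theta(\ell m)$ bits per impression. That is a constant number of bits for every item in every slot, including the items that were not shown.

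## 4 Discussion

For general logging policies, the exponential savings of PI depend on information about slates that were never displayed. A system with dependent slots can preserve this information by keeping the policy available, or by computing and sketching $\Gamma_{\mu,x}^\dagger\mathbf 1_{\mathbf s}$ before the policy is retired.

Our lower bounds are worst-case statements in which contexts almost never repeat, and we have not optimized their constants. They do not settle what propensity logs can achieve for a particular parametric family, such as Plackett–Luce policies. The storage lower bound is proved for $\mathcal C_R$, and the optimal storage for the smaller near-uniform class remains open.

## Appendix A. Reduction to testing

A *type* specifies the logging distribution, the target slate and the reward distributions of one context. Let $\Pi$ and $\Pi'$ be finitely supported distributions on types allowed by the class under study. Assume that they induce the same law on the pair (logging distribution, target slate). Let $v$ and $v'$ be the mean rewards of the target slate under $\Pi$ and $\Pi'$.

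In the *fresh experiment*, each impression receives an independent type. The estimator's *view* is the log together with the $n$ target slates.

**Claim 1.** *Suppose that $|v-v'|>2\varepsilon$, and that the two laws of the view in the fresh experiment are within total variation distance $0.3$ (for every deterministic encoder, in the case of $B$-bit logs). Then no procedure is $\varepsilon$-accurate.*

*Proof.* Let $D$ be uniform on a set $X$. Assign independent types to the contexts, all from $\Pi$ or all from $\Pi'$, and let $|X|\to\infty$. The value $V(\pi)$ converges in probability to $v$ or $v'$. An $\varepsilon$-accurate procedure therefore yields a test whose two error probabilities are at most $1/3+o(1)$. This requires total variation distance at least $1/3-o(1)$.

With probability $1-o(1)$ the logged contexts are distinct. Condition on these contexts, on $\mu$ and $\pi$ at all other contexts, and on the procedure's randomness. The conditioning variables have the same law under both hypotheses, and what remains is the fresh experiment with a deterministic encoder. The distance is thus at most $0.3+o(1)$, a contradiction. ∎

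## Appendix B. Proof of Lemma 1

Generate the active bits from an infinite random walk, and let $\tau$ be the number of steps that it needs to bring the balance to zero. Given the source bits, $\tau$ is the hitting time of $0$ for a $\pm1$ walk with drift $-\gamma$ started at $|G|$. Hence $\mathbb E[\tau\mid\text{source}]=|G|/\gamma$. The source and the walk are independent of $T$. Tail bit $t$ is active exactly when $T\le t<T+\tau$.

**Failure.** We may assume $Z>3k$. Failure implies $\tau>L:=Z-2k$. Since $\tanh\lambda=\gamma$, we have $\cosh\lambda=e^{\kappa}$. A step $Y$ of the walk therefore satisfies $\mathbb Ee^{\lambda Y}=\cosh\lambda-\gamma\sinh\lambda=e^{-\kappa}$. If $\tau>L$, the walk is positive after $L$ steps, so Markov's inequality gives

$$
\Pr(\tau>L)\le e^{-\kappa L}\,\mathbb Ee^{\lambda|G|}\le2e^{-\kappa L}(\cosh\lambda)^k=2e^{-\kappa(Z-3k)}.
$$

**Moments.** Given the clock, negating all other bits preserves their law. So $\mathbb E\mathbf z=0$, and the clock bits are orthonormal and orthogonal to the other bits. It remains to bound $\mathbb EF^2$ for $F=\langle\mathbf a,\mathbf z_{\rm source}\rangle+\langle\mathbf b,\mathbf z_{\rm tail}\rangle$.

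At most $\tau$ values of $T$ make a given bit active. Thus

$$
\Pr(t\text{ active}\mid\text{source})\le\frac{|G|}{\gamma N},\qquad
\Pr(t\text{ active})\le\frac{\sqrt k}{\gamma k}\le\frac12.\tag{2}
$$

Let $\mathcal G$ be generated by the clock, the source and the walk. Given $\mathcal G$, the inactive bits are independent and fair. By Eq. (2), $\mathbb E\,\mathrm{Var}(F\mid\mathcal G)\ge\|\mathbf b\|^2/2$.

Next let $e_t=\mathbb E[z_t\mid\text{source}]=-\gamma\,\mathrm{sign}(G)\Pr(t\text{ active}\mid\text{source})$ for each tail bit. We have $|e_t|\le|G|/N$ and $\sum_t|e_t|\le\gamma\,\mathbb E[\tau\mid\text{source}]=|G|$. Therefore $\mathbb E\|\mathbf e\|^2\le\mathbb EG^2/N\le1$. By the triangle inequality,

$$\mathbb E[F\mid\text{source}]=\langle\mathbf a,\mathbf z_{\rm source}\rangle+\langle\mathbf b,\mathbf e\rangle$$

has $L^2$ norm at least $(\|\mathbf a\|-\|\mathbf b\|)_+$. The norm of $\mathbb E[F\mid\mathcal G]$ is no smaller. Hence

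$$
\mathbb EF^2\ge\tfrac12\|\mathbf b\|^2+(\|\mathbf a\|-\|\mathbf b\|)_+^2\ge\tfrac15\big(\|\mathbf a\|^2+\|\mathbf b\|^2\big).
$$

The last step is immediate if $\|\mathbf a\|\le\|\mathbf b\|$. Otherwise it holds because the form $0.8a^2-2ab+1.3b^2$ is positive definite. ∎

## Appendix C. Proof of Theorem 1

### C.1 The product space

Let $k=\lfloor\varepsilon\ell\rfloor+1$. Then $k>\varepsilon\ell\ge4/\gamma^2$ and $5k\le7\varepsilon\ell\le\ell$. Assign the slots, in order, to $h$ clock bits, $k$ source bits and $Z=\ell-h-k\ge\ell-2k$ tail bits. Write each item as $(g,y)\in[m/2]\times\{\pm1\}$.

**The types.** Let $\xi_j=1$ on the clock and source slots, and let $\xi_j$ be independent fair signs on the tail slots. The policy $\mu_\xi$ draws $g_1,\dots,g_\ell$ independently and uniformly, runs the balancing process, and shows $s_j=(g_j,y_j)$ with $y_j=\xi_jz_j$. Under hypothesis $\theta\in\{\pm1\}$, the reward is the additive function

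$$
r=\frac\theta\ell\sum_{j>h}\xi_jy_j\in[-1,1].
$$

The target is a fixed slate with every $y_j=1$. Its mean reward is $\theta k/\ell$, so the two values differ by more than $2\varepsilon$.

**Near-uniformity.** The conditional probability of item $(g,y)$ in slot $j$ is $(1+p_jy)/m$. Here $p_j=-\gamma\xi_j\,\mathrm{sign}(G)$ if the slot is active, and $p_j=0$ otherwise. This gives (a), and $\mathbb E\mathbf z=0$ gives (b).

Given $\mathbf g$, any additive $f$ equals $c_0+\langle\mathbf c,\mathbf z\rangle$ for some $c_0$ and $\mathbf c$. Lemma 1 then gives

$$
\mathbb E_{\mu_\xi}[f^2\mid\mathbf g]\ge c_0^2+\tfrac15\|\mathbf c\|^2\ge\tfrac15\,\mathbb E_\nu[f^2\mid\mathbf g].\tag{3}
$$

Averaging over $\mathbf g$ proves (c).

**Indistinguishability.** Let $J$ be the set of inactive tail slots. Condition on $\mathbf g$, $\mathcal G$ and $(\xi_j)_{j\notin J}$. The pairs $(\xi_j,z_j)$ for $j\in J$ are then independent and uniform on $\{\pm1\}^2$. So the bits $(z_j)_{j\in J}$ remain independent and fair if we also condition on $(y_j)_{j\in J}$.

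The conditioning variables determine the slate, every $p_j$ and whether the process fails. Their law does not depend on $\theta$. If the process does not fail, the source and active bits sum to zero, and

$$r=\frac\theta\ell\sum_{j\in J}z_j .$$

The conditional law of this reward is the same for both values of $\theta$. The two views are therefore within total variation distance

$$n\Pr(\text{fail})\le2ne^{-\kappa(\ell-5k)}\le2ne^{-(1-7\varepsilon)\kappa\ell}.$$

This is at most $0.2$ when $n\le\frac1{10}e^{(1-7\varepsilon)\kappa\ell}$. Claim 1 proves (i). ∎

### C.2 Rankings

Group the slots into $K=\lfloor\ell/2\rfloor$ consecutive pairs. Let $U$ list the unordered contents of each pair, and the last item if $\ell$ is odd. Let $o_j=1$ if $s_{2j-1}<s_{2j}$, and $o_j=-1$ otherwise. Under $\nu$, the orientations $o_j$ are independent and fair given $U$.

Call an item *low* if it is at most $m/2$ and *high* otherwise. Define

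$$y_j=\mathbb 1\{s_{2j-1}\text{ is low}\}-\mathbb 1\{s_{2j}\text{ is low}\}.$$

Pair $j$ is *mixed* if $y_j\ne0$. This event is determined by $U$, and $y_j=o_j$ for mixed pairs.

**The types.** Let $k=\lceil\ell/200\rceil$, so that $(\gamma/2)^2k\ge4$. Let $\xi_j=1$ for $j\le h+k$, and let the other $\xi_j$ be independent fair signs. The policy $\mu_\xi$ draws $U$ as under $\nu$ and runs the balancing process with bias $\gamma/2$ in place of $\gamma$. Its bits are assigned as follows.

- The first $h$ pairs carry the clock.
- The mixed pairs among the next $k$ carry the source.
- The remaining mixed pairs, in order, carry the tail.

A pair that carries a bit $z$ gets orientation $o_j=\xi_jz$. All other orientations are fair.

The reward is $r=(\theta/K)\sum_{j>h}\xi_jy_j$, which is additive and lies in $[-1,1]$. The target is a fixed ranking with every $y_j=1$. Its mean reward is $\theta k/K$, and $k/K\ge1/100>\varepsilon$.

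**Near-uniformity.** Given $U$, the orientations have mean zero and second-moment matrix at least $I/5$, and additive functions are affine in them. This gives (b), and (c) follows as in Eq. (3).

For (a), write $\mu_\xi(\mathbf s)=\nu(\mathbf s)\prod_j(1+p_jy_j)$. Here $p_j=-(\gamma/2)\xi_j\,\mathrm{sign}(G)$ if pair $j$ would carry an active bit were it mixed, and $p_j=0$ otherwise. For fixed $\xi$, the number $p_j$ depends only on earlier pairs. Under $\nu$, the variable $y_j$ has mean zero given those pairs. So $1+p_jy_j$ is the conditional likelihood ratio of pair $j$.

With $\bar y_j=\mathbb E_\nu[y_j\mid s_1,\dots,s_{2j-1}]$, the ratios for the two slots of the pair are

$$
1+p_j\bar y_j\qquad\text{and}\qquad1+\frac{p_j(y_j-\bar y_j)}{1+p_j\bar y_j}.
$$

Both lie in $[1-\gamma,1+\gamma]$, because $|p_j|\le\gamma/2$, $|\bar y_j|\le1$ and $|y_j-\bar y_j|\le1$. An unpaired last slot has ratio $1$.

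**Indistinguishability.** Let $J$ be the set of pairs that carry inactive tail bits, so that $p_j=0$ for $j\in J$. Condition on $U$, $\mathcal G$, $(\xi_j)_{j\notin J}$ and all orientations. These determine the slate and its logged probabilities. As in C.1, the bits carried by $J$ remain independent and fair. The reward thus has the same conditional law under both hypotheses unless the process fails.

To bound the failure probability, consider $d=\lfloor\ell/8\rfloor$ of the pairs after the first $h+k$. By exchangeability of $\nu$, we may reveal their contents first. Before each of these pairs, at least $m/4$ low items and $m/4$ high items remain. The pair is therefore mixed with conditional probability at least $2\cdot\frac14\cdot\frac34=\frac38$. Binomial domination and Hoeffding's inequality give $\Pr(Z<d/4)\le e^{-d/32}$.

If $Z\ge d/4$, then $Z-3k\ge\ell/100$, since $\ell\ge3200$. The value of $\kappa$ for bias $\gamma/2$ is at least $\gamma^2/8$. Applying Lemma 1 given $U$, we obtain

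$$\Pr(\text{fail})\le e^{-d/32}+2e^{-\gamma^2\ell/800}\le3e^{-\gamma^2\ell/800}.$$

For $n\le\frac1{10}e^{\gamma^2\ell/800}$ the two views are within distance $0.3$, and Claim 1 proves (ii). ∎

### C.3 The upper bound

Let $W=\nu(\mathbf s)/\mu(\mathbf s\mid x)$ and $w=\mathbf q_{\pi,x}^T\Gamma_\nu^\dagger\mathbf 1_{\mathbf s}$. The estimator averages $r\,w\,W\,\mathbb 1\{W\le\Lambda\}$ over the impressions, where

$$\ln\Lambda=\kappa\ell+\lambda\sqrt{2\ell\ln(4\ell m/\varepsilon^2)}.$$

By Section 2.1, $\mathbb E_\nu[rw]=V(\pi)$ and $\mathbb E_\nu w^2\le\ell m$. Changing measure, each term has second moment at most $\Lambda\ell m$. By Cauchy–Schwarz, its bias is at most $\sqrt{\ell m\Pr_\nu(W>\Lambda)}$.

Write $\ln W=-\sum_j\ln L_j$, where $L_j\in[1-\gamma,1+\gamma]$ is the ratio of the conditional probabilities of slot $j$ under $\mu$ and $\nu$. Under $\nu$, each $L_j$ has conditional mean $1$. By convexity, $-\ln L_j$ has conditional mean at most $-\frac12\ln(1-\gamma)-\frac12\ln(1+\gamma)=\kappa$. It also lies in an interval of length $2\lambda$. The Azuma–Hoeffding inequality gives

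$$\Pr{}_\nu(\ln W>\kappa\ell+t)\le e^{-t^2/(2\ell\lambda^2)}.$$

So $\Pr_\nu(W>\Lambda)\le\varepsilon^2/(4\ell m)$, and the bias is at most $\varepsilon/2$. Chebyshev's inequality with $n\ge12\Lambda\ell m/\varepsilon^2$ proves (iii). ∎

## Appendix D. Proof of Proposition 1

For one impression, let $\mathbf v=\Gamma_\nu^{1/2}\Gamma_{\mu,x}^\dagger\mathbf 1_{\mathbf s}$ and $\mathbf y=(\Gamma_\nu^\dagger)^{1/2}\mathbf q_{\pi,x}$. The encoder knows $\mathbf v$ and the estimator knows $\mathbf y$. Since $\mathbf q_{\pi,x}$ is in the range of $\Gamma_\nu$, the product $\langle\mathbf v,\mathbf y\rangle$ is the PI weight. Moreover,

$$
\|\mathbf y\|^2\le\ell m,\qquad
\mathbb E\big[\|\mathbf v\|^2\mid x\big]=\operatorname{tr}(\Gamma_\nu\Gamma_{\mu,x}^\dagger)=\mathbb E_{\mathbf s\sim\nu}\big[\mathbf 1_{\mathbf s}^T\Gamma_{\mu,x}^\dagger\mathbf 1_{\mathbf s}\big]\le R.
$$

Draw $\mathbf g_1,\dots,\mathbf g_k$ uniformly from $\{\pm1\}^{\ell m}$ using shared randomness, afresh for each impression. The encoder rounds $\langle\mathbf g_t,\mathbf v\rangle/\sqrt R$ without bias to one of the two nearest integers, $c_t$. It writes $c_t$ in signed unary, using $|c_t|+2$ bits. As $\mathbb E|c_t|=\mathbb E|\langle\mathbf g_t,\mathbf v\rangle|/\sqrt R\le1$, the expected length is at most $3k$.

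The estimator replaces the PI weight by

$$\hat w=\frac{\sqrt R}k\sum_{t=1}^kc_t\langle\mathbf g_t,\mathbf y\rangle.$$

Given the impression, $\hat w$ is an average of $k$ independent terms with mean $\langle\mathbf v,\mathbf y\rangle$, so the estimator is unbiased. Each term has conditional second moment at most

$$
\mathbb E_{\mathbf g}\big[(\langle\mathbf g,\mathbf v\rangle^2+R/4)\langle\mathbf g,\mathbf y\rangle^2\big]\le(3\|\mathbf v\|^2+R/4)\|\mathbf y\|^2.
$$

Hence $\mathbb E(r\hat w)^2\le\sigma^2+4\ell mR/k$. ∎

## Appendix E. Proof of Theorem 2

For (i), apply Proposition 1 with $k=\ell m$ to the first $n_0=\lceil30R/\varepsilon^2\rceil$ impressions. The variance is at most $5R/n_0$, so the error exceeds $\varepsilon$ with probability at most $1/6$. By Markov's inequality, the encoding exceeds $18\ell mn_0$ bits with probability at most $1/6$.

For (ii), take $C\ge3600$ and set $p=\lfloor\sqrt{R/(900\ell)}\rfloor$. Then

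$$\sqrt m\le p\le m/30,\qquad R/3600\le\ell p^2\le R/900.$$

### E.1 A base policy

Partition the items into *arcs* $I_t$, $t\in\mathbb Z_{4p}$, whose sizes differ by at most one and satisfy $|I_t|=|I_{t+2p}|$. Every arc has at least $w=\lfloor m/(4p)\rfloor\ge\max\{4,m/(8p)\}$ items. Fix an involution $a\mapsto\bar a$ that maps each $I_t$ onto $I_{t+2p}$, and call $\bar a$ the *twin* of $a$. Define the *windows* $W_t=I_t\cup I_{t+1}$.

The base policy $\mu^0$ draws $T$ uniformly from $\mathbb Z_{4p}$ and assigns slot $j$ to the window $W_{T+2e}$, where $e=\lceil j/2\rceil\bmod p$. These $p$ windows are disjoint, and their union contains no pair of twins. Independently in each window, the assigned slots receive uniformly random items. Items are drawn with replacement in the product space and without replacement for rankings. In the ranking case a window has at most $\ell/p+2\le w$ slots, which is at most half its size.

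**Claim 2.** *For every additive $f$ and every $\mathbf s\in[m]^\ell$, we have $f(\mathbf s)^2\le801\,\ell p^2\,\mathbb E_{\mu^0}f^2$.*

*Proof.* For $g:[m]\to\mathbb R$, let $m_t$ and $v_t$ be its mean and variance on $W_t$, and let $\mathcal E(g)=\frac1{4p}\sum_tv_t$.

Suppose that $k$ slots are filled without replacement from $N\ge2k$ items. For functions $f_j$ centered on these items, with norms and inner products taken under the uniform distribution,

$$
\mathrm{Var}\Big(\sum_jf_j(s_j)\Big)=\sum_j\|f_j\|^2-\frac1{N-1}\sum_{j\ne j'}\langle f_j,f_{j'}\rangle\ge\Big(1-\frac{k-1}{N-1}\Big)\sum_j\|f_j\|^2 .
$$

The last factor is at least $1/2$. With replacement, the cross terms vanish. Conditioning on $T$ therefore gives $\mathrm{Var}_{\mu^0}(f)\ge\frac12\sum_j\mathcal E(f_j)$ in both spaces.

We next bound the range of $g$. For $a\in W_t$, the bound $|W_t|\le m/p$ gives

$$|g(a)-m_t|\le\sqrt{|W_t|v_t}\le2\sqrt{m\,\mathcal E(g)}.$$

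The arc $I_{t+1}$ is at least a quarter of both $W_t$ and $W_{t+1}$. Comparing each window mean with the mean on this arc gives $|m_t-m_{t+1}|\le2\sqrt{v_t}+2\sqrt{v_{t+1}}$. Any two window means thus differ by at most $4\sum_t\sqrt{v_t}\le16p\sqrt{\mathcal E(g)}$. Since $\sqrt m\le p$, we get $\max g-\min g\le20p\sqrt{\mathcal E(g)}$.

It follows that

$$(f(\mathbf s)-\mathbb E_{\mu^0}f)^2\le400\,\ell p^2\sum_j\mathcal E(f_j)\le800\,\ell p^2\,\mathrm{Var}_{\mu^0}(f).$$

Cauchy–Schwarz now gives $f(\mathbf s)^2\le(1+800\ell p^2)\,\mathbb E_{\mu^0}f^2$. ∎

### E.2 The types

Define $u:[m]\to[-1,1]$ to be constant on each arc. It equals $1$ on arcs $0,\dots,p$, equals $-1$ on arcs $2p,\dots,3p$, and interpolates linearly in the arc index in between. Let $A=I_1\cup\dots\cup I_{p-1}$, so that $|A|\ge m/16$, and let $\bar A$ be the set of twins of $A$. On any window $u$ varies by at most $2/p$. On a window that meets $A\cup\bar A$ it is constant.

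**Logging.** Let $K=\lfloor\ell/2\rfloor\ge\ell/3$, and draw independent fair signs $\xi_{b,a}$ for $b\le K$ and $a\in A$. Let $\psi_b$ be the involution on items that swaps $a$ and $\bar a$ exactly when $a\in A$ and $\xi_{b,a}=-1$. The policy $\mu_\xi$ draws $\mathbf s^0\sim\mu^0$ and applies $\psi_b$ to slot $2b-1$ for each $b\le K$. Rankings remain rankings, because $\mathbf s^0$ contains no twins.

Relabeling items within slots preserves additivity, so Claim 2 also holds for $\mu_\xi$. We log with $(1-\delta)\mu_\xi+\delta\nu$, where $\delta=1/(100n)$. This policy has full support, and by Eq. (1) it satisfies $\bar\rho\le801\ell p^2/0.99\le R$. Below we analyze slates drawn from $\mu_\xi$. Doing so changes each law of the view by at most $0.01$ in total variation.

**Target.** Independently of $\xi$, draw $a_1,\dots,a_K$ uniformly from $A$, without replacement for rankings and with replacement otherwise. Draw independent fair signs $\eta_1,\dots,\eta_K$. In slot $2b-1$ the target shows $a_b$ if $\eta_b=1$, and $\bar a_b$ otherwise. The other slots hold fixed items outside $A\cup\bar A$. There are at least $m/4$ such items, so they can be chosen distinct for rankings. Write $Q=(a_b,\eta_b)_{b\le K}$.

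**Rewards.** Rewards take values $\pm1$. Under $H_0$ their mean is zero. Under $H_1$, with $\alpha=3\varepsilon\le1/2$, their mean is the additive function

$$
V(\mathbf s)=\frac\alpha K\sum_{b\le K}\eta_b\,\xi_{b,a_b}\Big(u(\psi_b(s_{2b-1}))-u(s_{2b})\Big)\in[-1,1].
$$

On the target slate, $u(\psi_b(s_{2b-1}))=\eta_b\xi_{b,a_b}$. Its mean reward under $H_1$ is therefore $\alpha>2\varepsilon$.

On a logged slate,

$$
V=\frac\alpha K\sum_b\eta_b\,\xi_{b,a_b}\Delta_b,\qquad\Delta_b=u(s^0_{2b-1})-u(s^0_{2b}).
$$

Slots $2b-1$ and $2b$ share a window, so $|\Delta_b|\le2/p$. If $\Delta_b\ne0$, then $s^0_{2b-1}\notin A\cup\bar A$, and the displayed slate does not depend on the signs $\xi_{b,\cdot}$.

### E.3 The information bound

We give the estimator $\mathbf s^0$ as well, and write $O=(\mathbf s^0,\mathbf s,r)$. Under $H_0$, the variable $Q$ is independent of $(\xi,O)$. Under $H_1$, the law of $(\xi,O,Q)$ has density $1+rV$ with respect to its law under $H_0$. Averaging $V$ over $\eta$ gives zero, so $(\xi,O)$ has the same law under both hypotheses.

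Let superscripts index impressions, and let $\mathbf O=(O^1,\dots,O^n)$. The stored string $M$ is a function of $(\xi^i,O^i)_{i\le n}$, so $(\mathbf O,M)$ also has the same law under both hypotheses. Let $\mathcal K$ be the relative entropy of the law of $(\mathbf O,M,Q^1,\dots,Q^n)$ under $H_1$ with respect to its law under $H_0$. Put $\mathcal F_i=(\mathbf O,M,\xi^1,\dots,\xi^{i-1})$. Then

$$
\mathcal K\le\sum_{i=1}^n\mathbb E\,\mathrm{KL}\big(P_1(Q^i\mid\mathcal F_i)\,\big\|\,P_0(Q^i)\big).\tag{4}
$$

To see this, apply the chain rule and add $\xi^{<i}$ to the conditioning, which can only increase each term by convexity. The variables $Q^{<i}$ can then be dropped, because given $(\xi^{<i},O^{<i})$ they are independent of all the other variables.

Fix $i$ and let $\bar\xi=\mathbb E[\xi^i\mid\mathcal F_i]$. The conditional density of $Q^i$ in Eq. (4) is $1+r\frac\alpha K\sum_b\eta_b\bar\xi_{b,a_b}\Delta_b$. Relative entropy is at most the $\chi^2$ divergence. The signs $\eta_b$ make the summands orthogonal, and each $a_b$ is uniform on $A$. The $i$-th divergence is therefore at most

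$$
\frac{\alpha^2}{K^2|A|}\sum_{b,a}\Delta_b^2\,\bar\xi_{b,a}^{\,2}
\le\frac{4\alpha^2}{K^2p^2|A|}\,S_i,\qquad
S_i=\sum_{b:\Delta_b\ne0}\ \sum_{a\in A}\bar\xi_{b,a}^{\,2}.
$$

Given $(\mathbf O,\xi^{<i})$, the signs that appear in $S_i$ are independent and fair. Relative entropy with respect to a product measure dominates the sum of the relative entropies of the marginals. By Pinsker's inequality, each of those is at least $\bar\xi_{b,a}^{\,2}/2$. Hence

$$\mathbb ES_i\le2\,I(\xi^i;M\mid\mathbf O,\xi^{<i}).$$

These mutual informations sum to at most $H(M)\le B$. Trivially, we also have $S_i\le K|A|$. Substituting both bounds into Eq. (4),

$$
\mathcal K\le\frac{4\alpha^2}{K^2p^2|A|}\min\{2B,\ nK|A|\}
=O\Big(\varepsilon^2\min\Big\{\frac B{\ell mR},\ \frac nR\Big\}\Big).
$$

For a small enough absolute constant $c$, either condition in (ii) gives $\mathcal K\le1/8$. By Pinsker's inequality, the two views are then within total variation distance $0.25+0.02<0.3$. Claim 1 completes the proof. ∎
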